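\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\bigo}{{\mathcal O}}
\newcommand{\softo}{\widetilde{\mathcal O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tol}{{\tt tol}}

\begin{document}
\title[Many eigenvectors from two stored vectors]
{Many eigenvectors from two stored vectors by extrapolation of the power method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that a one-step extrapolation of the power method, with two stored
vectors, no orthogonalization, and parameters that do not depend on the matrix, can
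deliver many eigenvectors one after another. Let a symmetric matrix have norm at most
one. Every eigenvector that is represented in the initial vector, and whose eigenvalue
is at least $8/R$ from the others, is approximated by an iterate of a single run of $R$
steps, up to polylogarithmic factors. The arithmetic must carry polylogarithmically
many digits. Clusters of bounded size are resolved with a few more vectors, at a cost
polylogarithmic in their internal gaps. A lower bound is proved for all recurrences on
a given number of vectors, including adaptive ones, at high accuracy and in a Gaussian
model of rounding. It shows that extra digits or extra vectors are necessary. For
recurrences with prescribed complex parameters on evenly separated spectra, the upper
and lower bounds have the same exponent.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The power method asks only for matrix-vector products and room for a vector or two.
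One-step extrapolations, which combine the two latest iterates, keep this economy and
can be much faster. Nigam and Pollock \cite{NP} proposed
\begin{align}\label{eqn:np}
u_{k+1}=(1-\gamma_k)Ax_k+\gamma_kAx_{k-1},
\end{align}
where $x_k$ is the normalization of $u_k$ and $-\gamma_k$ is a ratio of residual norms.
They proved superlinear convergence from a combination of the two leading eigenvectors.
Related momentum iterations are studied in \cite{APZ,DS}. All of these methods seek one
extremal eigenpair, and \cite{NP} names the computation of several eigenpairs as a task
at which such a scheme may be outmatched by subspace methods. There appear to be good
reasons. Two vectors leave no room for the eigenvectors already found, so there is
nothing to orthogonalize against. Moreover, a polynomial filter that isolates one
interior eigenvalue at distance $1/R$ from the rest has degree of order $R$, which
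suggests a cost of $pR$ products for $p$ eigenvectors.

The aim of this paper is to show that this limitation can be removed, and to determine
the price of removing it. Eigenvectors are written to the output one at a time and are
never read again. Let $A$ be symmetric with $\nr{A}\le1$, and let $\softo$ hide
polylogarithmic factors. There are three main results.
\begin{enumerate}
\item One run of a two-vector recurrence, of length $\softo(R)$ and in polylogarithmic
precision, passes close to \emph{every} eigenvector that is represented in the initial
vector and has eigenvalue gap at least $8/R$. More generally, with $m+1$ real or $m$
complex vectors, each carrying $L$ times the number of digits wanted in the output
plus polylogarithmically many guard digits, the run has length
$\softo(R^{1+1/(mL)})$ (theorem \ref{thm:sweep}). For $n$ evenly spaced eigenvalues,
two vectors thus yield each eigenvector for polylogarithmically many products on average.
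\item Eigenvalues closer than $8/R$ are allowed if they come in clusters of bounded
size. The gaps inside the clusters then enter the cost only through their logarithms
(theorem \ref{thm:cluster}).
\item Suppose the accuracy is $p^{-7}$ or better and rounding is modeled by Gaussian
noise. Then for \emph{every} matrix, any $m$-vector recurrence with prescribed
parameters needs $p^{1+1/J}$ steps to find $p$ eigenvectors, up to a factor polynomial
in $m$ and the number of digits. Here $J$ is of order $mL$, and approaches $mL$ at high
accuracy. With adaptive parameters, as in \eqref{eqn:np} or restarted Lanczos, the
bound is $p^{1+1/(2J)}$ (theorem \ref{thm:lower}).
\end{enumerate}

Computing many eigenpairs in limited storage is a long-standing concern. The Lanczos
method without reorthogonalization \cite{CW} and low-storage filter diagonalization
\cite{MT} find many eigen\emph{values} with a few vectors. For eigenvectors they either
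keep the Krylov sequence or regenerate it, with one accumulator for each eigenvector.
Restarted and compressed subspace methods \cite{CKS,SM} keep at least the wanted
vectors. Spectrum slicing \cite{EVSL} reduces storage by treating groups of eigenvalues
independently, but pays for a filter of high degree in each group. With $m$ vectors and
interior gaps $1/R$, working in batches in any of these ways costs on the order of
$pR/m$ products. We know of no earlier method that attains $\softo(R)$ with a bounded
number of vectors. Lower bounds on matrix-vector products such as those of \cite{BN}
place no restriction on storage, and so cannot exceed the dimension of the matrix.

Several ingredients are borrowed. The factorization of a narrow filter into periodic
ones underlies the fast Fourier transform \cite{Bruun} and iterative quantum phase
estimation \cite{GN,Kitaev}. Stable orderings of the roots of a polynomial iteration go
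back to \cite{LF}, and the bit-reversed order is used in \cite{FR}. Exponents of the
form $1+1/m$ are familiar from checkpointing \cite{Griewank}. The lower bound uses the
double sampling argument of \cite{HW} and the determinant argument of online row
sampling \cite{CMP}. The new points are that filters can be removed from a vector about
as cheaply as they are applied, and that digits and vectors are interchangeable in both
bounds. The results are theoretical. The constants are large and have not been
optimized, and no numerical experiments are reported.

The algorithms are stated in subsection \ref{subsec:alg}, motivated in section
\ref{sec:ideal}, and analyzed in section \ref{sec:sweep}. Clusters are treated in
section \ref{sec:cluster} and the lower bound in section \ref{sec:lower}. Section
\ref{sec:examples} applies the results to evenly separated spectra and to arbitrary
symmetric matrices.

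\subsection{Extrapolation algorithms}\label{subsec:alg}
Let $A$ be an $n\times n$ real symmetric or complex Hermitian matrix with $\nr{A}\le1$
in the $l_2$ norm. Its orthonormal eigenvectors are $\phi_j$ and its eigenvalues are
$\lambda_j=\cos\theta_j$, with \emph{angles} $\theta_j\in[0,\pi]$. Separation will be
measured in the angles. Since $|\theta_i-\theta_j|\ge|\lambda_i-\lambda_j|$, this asks
less than separation of the eigenvalues, and it includes the usual square-root gain near
$\pm1$.

The basic operation takes a list of real triples $(\nu,\alpha,\beta)$, and multiplies a
vector by each of the quadratics $q(\lambda)=\nu((\lambda-\alpha)^2+\beta^2)$ in turn.

\begin{algorithm}{Apply a list to $x$}\label{alg:list}
\begin{algorithmic}
\FOR{each $(\nu,\alpha,\beta)$ in the list}
\STATE{Set $y=(A-\alpha I)x$}
\STATE{Set $x=\nu\big((A-\alpha I)y+\beta^2x\big)$}
\ENDFOR
\end{algorithmic}
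\end{algorithm}

This is a shifted power step followed by an extrapolated one. In complex arithmetic the
vector $y$ is not needed, as two power steps with the shifts $\alpha\pm i\beta$ have the
same effect.

Fix integers $G\ge3$ and $K\ge1$, and let $R=G^K$. The \emph{targets} are
$a=0,1,\ldots,\lfloor R/2\rfloor$, with angles $\sigma_a=2\pi a/R$. Every point of
$[0,\pi]$ is within $\pi/R$ of some $\sigma_a$. The targets are visited in
lexicographic order of their base-$G$ digits, least significant digit first, so each
residue class modulo a power of $G$ is visited consecutively. If $a'$ is the target
before $a$, let $s(a)$ be the largest $s\le K$ with $a\not\equiv a'\pmod{G^{K-s+1}}$.
For the first target let $s(a)=K$.

For each \emph{level} $s=1,\ldots,K$ and each target, two lists $F^+_{s,a}$ and
$F^-_{s,a}$ are defined in subsection \ref{subsec:param}. The first installs a filter
and the second removes it. They do not depend on $A$, and they depend on $a$ only modulo
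$G^{K-s+1}$. At the first target, removals are skipped.

\begin{algorithm}{Simple sweep}\label{alg:simple}
\begin{algorithmic}
\STATE{Choose a unit vector $x_0$ and set $x=x_0$}
\FOR{each target $a$, with predecessor $a'$}
\STATE{Apply $F^-_{s,a'}$ to $x$ for all $s\le s(a)$}
\STATE{Apply $F^+_{s,a}$ to $x$ for all $s\le s(a)$}
\STATE{Output $x$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

No inner products are used. One residual per target shows which outputs are approximate
eigenvectors. The next method uses more vectors in exchange for fewer digits. Let
$K=mL$, and let \emph{group} $i$ consist of the levels $(i-1)L<s\le iL$. For $m=1$ the
method reduces to alg.~\ref{alg:simple}.

\begin{algorithm}{Sweep with $m$ groups}\label{alg:groups}
\begin{algorithmic}
\STATE{Choose a unit vector $x_0$ and set $x^{[m]}=x_0$}
\FOR{each target $a$, with predecessor $a'$}
\FOR{$i=\lceil s(a)/L\rceil,\ldots,2,1$}
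\IF{$i<m$ and $s(a)\ge iL$}
\STATE{Set $x^{[i]}=x^{[i+1]}$}
\ELSE
\STATE{Apply $F^-_{s,a'}$ to $x^{[i]}$ for all $s\le s(a)$ in group $i$}
\ENDIF
\STATE{Apply $F^+_{s,a}$ to $x^{[i]}$ for all $s\le s(a)$ in group $i$}
\ENDFOR
\STATE{Output $x^{[1]}$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Motivation: an idealized sweep}\label{sec:ideal}
Suppose $U$ is unitary, and its eigenvalues are powers of $\omega=e^{2\pi i/R}$ with
$R=2^K$. The projection onto the eigenspace of $\omega^a$ is
\[
\frac1R\sum_{l=0}^{R-1}(\omega^{-a}U)^l
=\prod_{s=1}^K\frac{I+(\omega^{-a}U)^{2^{s-1}}}{2}.
\]
Factor $s$ has degree $2^{s-1}$, and it depends on $a$ only modulo $2^{K-s+1}$. In
bit-reversed order, therefore, the expensive factors change rarely and the cheap ones
change often. If the $K$ partial products are stored, each level costs $R$ products
over the whole sweep, and all $R$ projections cost $R\log_2R$.

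With a single vector, a factor must be removed before it is replaced. This is impossible
above, because each factor annihilates half of the components. The remedy is to damp
the components instead. If $0<\rho<1$ and $|w|=1$, the factor $1-\rho w$ is undone by
further multiplications, since
\[
(1-\rho w)\prod_{l=1}^{M-1}\big(1-\rho e^{2\pi il/M}w\big)=1-\rho^Mw^M\approx1 .
\]
If each level damps by $\eps$, a component may sink to $\eps^K$ before its turn comes.
It survives if the arithmetic carries $K$ times the digits of the output. These digits
take the place of the $K$ stored vectors.

Three things remain to be arranged. The filters must be polynomials in a symmetric
matrix, they must work for eigenvalues at unknown locations, and all partial products
must be controlled.

\section{Analysis of the sweep}\label{sec:sweep}
\subsection{Removable filters}
For a list $F$, let $g_F(\theta)=\sum_{q\in F}\log q(\cos\theta)$. The Fej\'er mean of
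order $D$ multiplies $\cos l\theta$ by $\max\{1-l/D,0\}$. It is convolution with a
probability density on $[-\pi,\pi]$ that is at most $\pi/(2Dt^2)$ at $t$.

\begin{lemma}\label{lem:filter}
Let $D\ge2$ and $\Lambda\ge1$, and let $f(\theta)=\sum_{l=0}^{D-1}f_l\cos l\theta$ be
real with $|f|\le\Lambda$. Let $M$ be the least power of two with $M\ge8\Lambda D$.
There are lists $F^+$ and $F^-$, each of $M$ positive quadratics, such that for all $\theta$:
\begin{enumerate}
\item[(i)] $|g_{F^+}-f|\le8\log(3D)$;
\item[(ii)] $|g_{F^+}+g_{F^-}|\le4e^{-32\Lambda}$;
\item[(iii)] the sum of the first $t$ terms of $g_{F^\pm}$ differs from
$(t/M)g_{F^\pm}$ by at most $4\log(3D)\log_2M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=e^{-1/D}$. For $0<\psi<\pi$, set $\alpha=\cosh(1/D)\cos\psi$,
$\beta=\sinh(1/D)\sin\psi$ and $q_\psi(\lambda)=4\rho^2((\lambda-\alpha)^2+\beta^2)$. Then
\begin{align}
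q_\psi(\cos\theta)&=|1-\rho e^{i(\theta+\psi)}|^2\,|1-\rho e^{i(\theta-\psi)}|^2,
\label{eqn:q}\\
\log q_\psi(\cos\theta)&=-4\sum_{l\ge1}\frac{\rho^l}{l}\cos l\psi\cos l\theta.
\label{eqn:logq}
\end{align}
As $\psi$ runs over $[0,\pi]$, the angles $\theta\pm\psi$ together cover the circle
once. By \eqref{eqn:q}, the total variation of $\log q_\psi(\cos\theta)$ in $\psi$ is
therefore at most
\begin{align}\label{eqn:tv}
4\log\frac{1+\rho}{1-\rho}\le4\log(3D).
\end{align}

Let $\tilde f(\psi)=\sum_l l\rho^{-l}f_l\cos l\psi$. On cosine polynomials of degree
less than $D$, the operator $\mathcal D$ with multiplier $l/D$ is the identity minus the
Fej\'er mean, so its norm for the maximum norm is at most $2$. Since
$\tilde f=D\,\mathcal De^{\mathcal D}f$, we have $|\tilde f|\le2e^2\Lambda D<2M$. Define
\[
W(\psi)=\frac1{2\pi}\int_0^\psi\big(2M-\tilde f(t)\big)\,dt .
\]
Then $W(\pi)=M$ and $0<W'<2M/\pi$, and \eqref{eqn:logq} gives
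\begin{align}\label{eqn:potential}
\int_0^\pi\log q_\psi(\cos\theta)\,dW(\psi)=f(\theta)-f_0 .
\end{align}

Divide $[0,\pi]$ into $2M$ equal cells. Across each cell, $\lfloor W\rfloor$ increases
by one or by zero. Assign the midpoint $\psi$ of the cell to $F^+$ in the first case,
and to $F^-$ in the second. Each list receives $M$ midpoints. The quadratic attached to
a midpoint of $F^\pm$ is $e^{\pm f_0/M}q_\psi$, so $\nu=4\rho^2e^{\pm f_0/M}\le4$.

The counting function of the midpoints of $F^+$ differs from $W$ by at most $2$, and it
agrees with $W$ at $0$ and $\pi$. Integration by parts with \eqref{eqn:tv} and
\eqref{eqn:potential} proves (i).

As $\psi$ runs over all midpoints, $e^{\pm i\psi}$ runs over the solutions of
$w^{4M}=-1$. Hence $g_{F^+}+g_{F^-}=\log|1+\rho^{4M}e^{4iM\theta}|^2$ by \eqref{eqn:q}.
Since $\rho^{4M}\le e^{-32\Lambda}$, this proves (ii).

Finally, number the midpoints of each list $0,\ldots,M-1$ from left to right, and apply
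them in bit-reversed order. The first $t$ numbers then form a disjoint union of at most
$\log_2M$ complete residue classes modulo powers of two. Their counting function thus
differs from $t/M$ times that of the whole list by at most $\log_2M$, and the two agree
at $0$ and $\pi$. Another integration by parts proves (iii).
\end{proof}

\subsection{The parameters}\label{subsec:param}
Fix $0<\eps\le1/2$, and let $\Lambda$ be the least positive integer with
\begin{align}\label{eqn:Lambda}
\Lambda\ge\log(1/\eps)+2\Gamma,\quad\text{where }\Gamma=160\log^2(\Lambda R).
\end{align}
With $\ell=\log(R\log(e/\eps))$, we have $\Gamma=\bigo(\ell^2)$ and
$\Lambda=\log(1/\eps)+\bigo(\ell^2)$. For $\theta\in[0,\pi]$ let
\[
\Delta_{s,a}(\theta)=\dist\big(\theta-\sigma_a,\;2\pi G^{1-s}\mathbb Z\big).
\]
Let $\chi_{s,a}$ be the indicator function of $\{\Delta_{s,a}>\frac54\pi G^{-s}\}$,
extended to be even and $2\pi$-periodic. Let $f_{s,a}$ be the Fej\'er mean of
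$-\Lambda\chi_{s,a}$ of order $D_s=4\Lambda G^s$. The lists $F^\pm_{s,a}$ are those of
lemma \ref{lem:filter} for $f_{s,a}$. They have length $M_s<64\Lambda^2G^s$, and they
depend on $a$ only modulo $G^{K-s+1}$.

The Fej\'er kernel of order $D_s$ has mass at most $1/\Lambda$ on $|t|\ge\pi G^{-s}/4$.
The even periodic extension of $\Delta_{s,a}$ is $1$-Lipschitz. It follows that
$-\Lambda\le f_{s,a}\le0$ everywhere, that $f_{s,a}\ge-1$ where
$\Delta_{s,a}\le\pi G^{-s}$, and that $f_{s,a}\le1-\Lambda$ where
$\Delta_{s,a}\ge\frac32\pi G^{-s}$.

Suppose $\Delta_{s,a}(\theta)<\frac32\pi G^{-s}$ for every $s$. We claim that
$\Delta_{s,a}(\theta)=|\theta-\sigma_a|$ for every $s$. This is clear for $s=1$. If it
holds for $s-1$, then $|\theta-\sigma_a|<\frac32\pi G^{1-s}$. Every nonzero multiple of
$2\pi G^{1-s}$ is then farther than $\frac12\pi G^{1-s}\ge\frac32\pi G^{-s}$ from
$\theta-\sigma_a$, and the claim follows for $s$. In particular
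$|\theta-\sigma_a|<3\pi/(2R)$. We conclude that, for $\theta\in[0,\pi]$,
\begin{align}\label{eqn:window}
\sum_{s=1}^Kf_{s,a}(\theta)\;
\begin{cases}
\ge-K,&|\theta-\sigma_a|\le\pi/R,\\
\le1-\Lambda,&|\theta-\sigma_a|\ge3\pi/(2R).
\end{cases}
\end{align}

\subsection{Convergence in finite precision}
Suppose each pass through the loop of alg.~\ref{alg:list} returns
\begin{align}\label{eqn:round}
q(A)x+e,\qquad\nr{e}\le\delta\max\{1,\nr{x}\},
\end{align}
where $e$ is otherwise arbitrary. A vector that is copied, or merely held in storage,
may suffer such an error at every step, with $q=1$. This covers floating point
arithmetic with $\log_2(1/\delta)+\bigo(\log n)$ bits. Let $\Pi_a$ be the orthogonal
projection onto the span of the $\phi_i$ with $|\theta_i-\sigma_a|\ge3\pi/(2R)$.

\begin{theorem}\label{thm:sweep}
Let $A$ be Hermitian with $\nr{A}\le1$, and let $G\ge3$, $K=mL$, $R=G^K$,
$0<\eps\le1/2$ and $0<c\le1$. Algorithm \ref{alg:groups}, which is
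alg.~\ref{alg:simple} if $m=1$, performs in total at most
\[
N=300K\Lambda^2R^{1+1/K}
\]
matrix-vector products and copies. Suppose its errors satisfy \eqref{eqn:round} with
\begin{align}\label{eqn:precision}
\log(1/\delta)\ge L\Lambda+4\Gamma+\log(4N/c).
\end{align}
If $|(x_0,\phi_j)|\ge c$ and $|\theta_j-\sigma_a|\le\pi/R$, the output $x$ at target $a$
satisfies
\begin{align}\label{eqn:output}
|(x,\phi_j)|\ge\frac c4e^{-2\Gamma}\nr{x}>0,\qquad
\nr{\Pi_ax}\le\frac{3\eps}{c}|(x,\phi_j)|.
\end{align}
In particular, for every $j$ such that $|(x_0,\phi_j)|\ge c$ and
$|\theta_i-\theta_j|\ge5\pi/(2R)$ for all $i\ne j$, one of the outputs satisfies
$\tan\angle(x,\phi_j)\le3\eps/c$.
\end{theorem}

The right side of \eqref{eqn:precision} is $L\log(1/\eps)+\log(1/c)+\bigo(L\ell^2)$.
The choice $m=1$, $G=3$ gives the two-vector method of length $\softo(R)$.

\begin{proof}
A filter is installed at level $s$ at most $G^{K-s+1}$ times. Installing and removing it
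takes $4M_s<256\Lambda^2G^s$ products. There are at most $mR$ copies. Summing over $s$
gives the bound $N$.

Fix $a$, and trace the output at $a$ back to $x_0$ through the copies. This history
consists of steps on $x^{[m]}$, then steps on $x^{[m-1]}$, and so on. Write it as
$x_t=q_t(A)x_{t-1}+e_t$ for $1\le t\le T$, where $T\le N$. With $P_t=q_t\cdots q_1$,
\begin{align}\label{eqn:history}
x_t=P_t(A)x_0+\sum_{r\le t}(P_t/P_r)(A)e_r .
\end{align}

The product $P_t$ contains fewer than $2R$ filters that have been wholly or partly
removed. Apart from the wholly removed ones it contains at most one filter per level,
and at most one list is incomplete. Note that
$g_{F^+}+\tau g_{F^-}=(1-\tau)g_{F^+}+\tau(g_{F^+}+g_{F^-})$. By lemma
\ref{lem:filter}, there are weights $\tau_s\in[0,1]$ and targets $a_s$, depending on
$t$, such that $\Phi_t=\sum_s\tau_sf_{s,a_s}$ satisfies
\begin{align}\label{eqn:track}
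|\log P_t(\cos\theta)-\Phi_t(\theta)|
&\le8K\log(3D_K)+4\log(3D_K)\log_2M_K+8Re^{-32\Lambda}\nonumber\\
&\le155\log^2(\Lambda R)\le\Gamma-K .
\end{align}
Here we used that $K$, $\frac27\log(3D_K)$ and $\frac19\log_2M_K$ are all at most
$\log(\Lambda R)$. Since $\Phi_t\le0$, we have $P_t\le e^\Gamma$ on $[-1,1]$. Call
$\theta$ \emph{outside} if $|\theta-\sigma_a|\ge3\pi/(2R)$. At the final step
$\Phi_T=\sum_sf_{s,a}$, so \eqref{eqn:window} gives
\begin{align}\label{eqn:final}
P_T(\lambda_j)\ge e^{-\Gamma},\qquad P_T(\cos\theta)\le e^{\Gamma-\Lambda}
\text{ for $\theta$ outside}.
\end{align}

Next we bound the growth of the errors. Suppose step $r$ acts on $x^{[i]}$, and let
$t\ge r$. The groups above $i$ already carry their final filters at step $r$, so they
cancel in $\Phi_t-\Phi_r$. The groups below $i$ do not occur in $\Phi_r$. Hence
$\Phi_t-\Phi_r\le L\Lambda$.

For $t=T$ and $\theta$ outside, this improves to $(L-1)\Lambda+1$. If $i=m$, the reason
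is that $\Phi_T\le1-\Lambda$ and $\Phi_r\ge-L\Lambda$. If $i<m$, the filter at level
$iL$ is never removed from $x^{[i]}$, as it changes only after a new copy. That level
contributes $(1-\tau_{iL})f_{iL,a}\le0$, and only $L-1$ levels of the group remain.
With $\kappa=e^{L\Lambda+2\Gamma}$, \eqref{eqn:track} now yields
\begin{align}\label{eqn:growth}
P_t/P_r\le\kappa\text{ on }[-1,1],\qquad
(P_T/P_r)(\cos\theta)\le\kappa e^{-\Lambda}\text{ for $\theta$ outside}.
\end{align}

Condition \eqref{eqn:precision} says that $2N\kappa\delta\le\frac c2e^{-2\Gamma}$. If
$\nr{x_r}\le2e^\Gamma$ for all $r<t$, the sum in \eqref{eqn:history} has norm at most
$2N\kappa\delta e^\Gamma\le\frac c2e^{-\Gamma}$, and so $\nr{x_t}\le2e^\Gamma$. By
induction both bounds hold for all $t$. Then \eqref{eqn:final}, \eqref{eqn:growth} and
\eqref{eqn:Lambda} give
\[
|(x_T,\phi_j)|\ge\frac c2e^{-\Gamma},\qquad
\nr{\Pi_ax_T}\le e^{\Gamma-\Lambda}+\frac12e^{-\Gamma-\Lambda}\le\frac32\eps e^{-\Gamma},
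\]
which proves \eqref{eqn:output}. For the last statement, take the target nearest to
$\theta_j$. All the other angles are then outside.
\end{proof}

\begin{remark}[The recurrence \eqref{eqn:np} suffices]\label{rem:np}
The simple sweep can be carried out by \eqref{eqn:np} itself, applied to
$\tilde A=(I+A/N)/3$, with prescribed $\gamma_k$ and with rescaling only after every
fourth step. Given $(\alpha,\beta)$, let $w=(1+(\alpha+i\beta)/N)/3$, and set $b_0=0$,
$b_1=b_3=|w|$ and $b_2=2\operatorname{Re}w-2|w|$. Starting from $E_0=1$, the recurrence
$E_{k+1}=\mu(E_k-b_kE_{k-1})$ produces
\[
\mu,\quad\mu(\mu-b_1),\quad\mu^2(\mu-b_1-b_2),\quad\mu^2(\mu-w)(\mu-\bar w).
\]
None of these vanishes at $\mu=1$. The vectors $E_k(\tilde A)x/E_k(1)$ therefore obey
\eqref{eqn:np} with $\gamma_0=0$ and $\gamma_k=-b_kE_{k-1}(1)/E_{k+1}(1)$. Four steps
apply a multiple of $(I+A/N)^2q(A)$. Over the whole sweep the extra factors change
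$\log P_t$ by less than $2$, which fits in the last inequality of \eqref{eqn:track}.
Theorem \ref{thm:sweep} thus holds with twice as many products. The cancellation within
each four steps costs $\bigo(\log N)$ more bits.
\end{remark}

\begin{remark}[Generating the lists]\label{rem:lists}
The cosine coefficients of $f_{s,a}$ are geometric sums with a closed form. A fast
Fourier transform gives $W$ at the cell boundaries, and hence both lists, in
$\softo(M_s)$ scalar operations and $\bigo(M_s)$ scalar storage. Alternatively, any one
entry can be found by bisection in $\softo(D_s)$ operations on a bounded number of
scalars, so no table has to be kept.
\end{remark}

\section{Augmenting the sweep for clustered eigenvalues}\label{sec:cluster}
If several angles lie near one target, the output is nearly a combination of their
eigenvectors. For a pair this is essentially the situation assumed in \cite{NP}. Raising
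$R$ to the reciprocal of the gap would be expensive, and a short side computation avoids it.

Given a cluster size $k$ and a threshold $b$, the \emph{augmented sweep} normalizes a
copy $x$ of each output and starts the Lanczos process from it. Let $h_1,h_2,\ldots$ be
the off-diagonal coefficients. At the first $r\le k$ with $h_r\le b$, the process stops
and returns its $r$ Ritz pairs. If there is no such $r$, it returns nothing. This takes
$k+\bigo(1)$ vectors and at most $k$ products per target.

\begin{theorem}\label{thm:cluster}
Let $A$ be Hermitian with $\nr{A}\le1$. Let $c,g,\tol\in(0,1]$ and
$\Omega=\log(Rk/(cg\,\tol))$. For a sufficiently large absolute constant $C$, run the
augmented sweep with
\[
\eps=e^{-Ck\Omega^2},\qquad b=\frac{cg\,\tol\,e^{-2\Gamma}}{64k},
\]
and with errors of size $\delta$ per step, where $\delta$ satisfies
\eqref{eqn:precision}. Suppose $|(x_0,\phi_j)|\ge c$, suppose
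$|\lambda_i-\lambda_j|\ge g$ for all $i\ne j$, and suppose at most $k$ indices $i$ have
$|\theta_i-\theta_j|<5\pi/(2R)$. Then some returned Ritz vector $y$ satisfies
$\sin\angle(y,\phi_j)\le\tol$. The whole run takes $\bigo(Kk^2\Omega^4R^{1+1/K})$ products.
\end{theorem}

\begin{proof}
We have $\Gamma=\bigo(\Omega^2+\log^2C)$. Hence, for any fixed $C'\ge4$, a large enough
$C$ ensures $\delta\le3\eps/c\le(b/C')^{k+2}$. Also $\Lambda=\bigo(k\Omega^2)$, which
gives the number of products.

Let $x$ be the normalized output at the target $a$ nearest to $\theta_j$. At most $k$
angles are within $3\pi/(2R)$ of $\sigma_a$. Let $P$ be a monic polynomial of degree $k$,
with roots in $[-1,1]$, that vanishes at the corresponding eigenvalues. By
\eqref{eqn:output}, $\nr{P(A)x}\le2^k\cdot3\eps/c\le(b/2)^k$. In exact arithmetic
$h_1\cdots h_k$ is the minimum of $\nr{P(A)x}$ over monic $P$ of degree $k$
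\cite{Parlett}, so some $h_r\le b/2$ and the process stops. It returns unit vectors
$y_i$ and numbers $\mu_i$ with
\begin{align}\label{eqn:ritz}
\nr{Ay_i-\mu_iy_i}\le2b,\qquad
\Big\|x-\sum_i\omega_iy_i\Big\|\le b\quad\text{for some $\omega$ with }\nr{\omega}\le2.
\end{align}
Indeed, in exact arithmetic these hold with $b$, $0$ and $1$ in place of $2b$, $b$ and
$2$. With rounding, each Lanczos step before the stop divides by a number larger than
$b$, and so magnifies earlier errors by $\bigo(1/b)$. For $C'$ large, the computed
Lanczos vectors and coefficients are then within $b^2$ of the exact ones. The process
still stops, and \eqref{eqn:ritz} holds when the tridiagonal matrix is diagonalized by a
backward stable method.

Let $w=ce^{-2\Gamma}/4$, so that $|(x,\phi_j)|\ge w\ge2b$. By the second part of
\eqref{eqn:ritz}, some $i$ has $|(y_i,\phi_j)|\ge w/(4\sqrt k)$. By the first part,
$|\mu_i-\lambda_j|\le8b\sqrt k/w\le g/2$. Every other eigenvalue is thus at least $g/2$
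from $\mu_i$, and so $\sin\angle(y_i,\phi_j)\le4b/g\le\tol$.
\end{proof}

\section{A lower bound for short recurrences}\label{sec:lower}
We now show that the extra digits cannot be avoided. Let $\F$ be $\mathbb R$ or
$\mathbb C$, and let $A\in\F^{n\times n}$ be Hermitian. An \emph{$m$-vector recurrence}
of $N$ steps is a sequence of $n\times m$ matrices
\begin{align}\label{eqn:model}
X_t=\bar X_t+\delta\,\Xi_t,\qquad\bar X_{t+1}=X_tB_t+AX_tB_t',\qquad t=1,\ldots,N.
\end{align}
The entries of the $\Xi_t$ are independent standard Gaussians in $\F$, and they model
rounding. The start $\bar X_1$ is arbitrary but independent of the noise. The
$m\times m$ matrices $B_t$ and $B_t'$ may depend in any measurable way on $A$ and on the
whole run up to $X_t$. The recurrence is \emph{prescribed} if they do not depend on the noise.

Fix orthonormal eigenvectors $\phi_1,\ldots,\phi_p$. A run \emph{succeeds} if all columns
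of all $\bar X_t$, $t\le N$, have norm at most one, and if for each $j\le p$ there are
$t_j\le N$ and $w_j\in\F^m$ with $\nr{X_{t_j}w_j-\phi_j}\le\eps$. The first condition
only fixes the scale against which $\delta$ is measured.

The model contains \eqref{eqn:np} with $m=2$. It also contains extrapolations of greater
depth, polynomially filtered subspace iteration and restarted Lanczos, provided that
locked vectors are counted in $m$. It does not contain methods that factor or
precondition $A$.

Let $X_t(j)$, $\bar X_t(j)$ and $\xi_t(j)$ be the rows $\phi_j^*X_t$, $\phi_j^*\bar X_t$
and $\phi_j^*\Xi_t$. The $\xi_t(j)$ are independent standard Gaussian rows. For
$t_0\le t$ and $w\in\F^m$, unrolling \eqref{eqn:model} gives
\begin{align}\label{eqn:unroll}
X_t(j)w=\bar X_{t_0}(j)v_{t_0}(\lambda_j)+\delta\sum_{r=t_0}^t\xi_r(j)v_r(\lambda_j),
\end{align}
where $v_r(\lambda)=(B_r+\lambda B_r')\cdots(B_{t-1}+\lambda B_{t-1}')w$. For real
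$\lambda$, the function $V(\lambda)=\delta^2\sum_{r=t_0}^t\nr{v_r(\lambda)}^2$ is a
polynomial of degree at most $2(t-t_0)$. For fixed coefficients, $V(\lambda_j)$ is the
variance of the noise term in \eqref{eqn:unroll}. An adaptive method may try to cancel
this noise. Call the index $j\le p$ \emph{cancelled} if
$|X_t(j)w|^2<V(\lambda_j)/(4p^2)$. The first lemma shows that few indices can be
cancelled in a short time.

\begin{lemma}\label{lem:cancel}
Let $p\ge100$, $N\le p^2$ and $1\le D\le p/4$. Let $k=2m$ for a prescribed recurrence
and $k=6m^2D$ otherwise, and let $z=\lceil12k\log p\rceil$. With probability at least
$9/10$, fewer than $z$ indices are cancelled, simultaneously for all $w$ and all
$t_0,t\le N$ with $0\le t-t_0\le D$.
\end{lemma}

\begin{proof}
Fix $t_0$ and $t$. Condition on $\bar X_{t_0}$, which is independent of
$\Xi_{t_0},\ldots,\Xi_t$, and in the prescribed case on the coefficients. Regard $w$, and
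in the general case also the $B_r$ and $B_r'$ in \eqref{eqn:unroll}, as a free parameter
$\omega\in\mathbb R^k$. Whether $j$ is cancelled is decided by the sign of a polynomial
in $\omega$ of degree at most $2(D+1)\le p$, which involves only the noise in row $j$.
For fixed $\omega$, a Gaussian with any mean and variance $V$ has modulus less than
$\sqrt V/(2p)$ with probability at most $1/(2p)$. So with probability at least $1/2$ no
index is cancelled.

Let $\mathcal E$ be the event that some $\omega$ cancels $z$ or more indices. Take an
independent copy of the noise, and let $\mathcal E'$ be the event that some $\omega$
cancels $z$ or more indices for the original and none for the copy. By the preceding
paragraph, $\Pr(\mathcal E)\le2\Pr(\mathcal E')$.

Now exchange the original and the copy in each row independently with probability $1/2$.
This does not change their joint law. By Warren's theorem \cite{Warren}, in the form
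given in \cite{Alon}, $l$ real polynomials of degree at most $d$ in $k$ variables have
at most $(8edl)^k$ sign patterns. Our $2p$ polynomials thus have at most $p^{3k}$
patterns. A given pattern produces $\mathcal E'$ for at most a fraction $2^{-z}$ of the
exchanges. Hence $\Pr(\mathcal E)\le2p^{3k}2^{-z}\le2p^{-5k}$. A union bound over at
most $p^4$ pairs $(t_0,t)$ completes the proof.
\end{proof}

The second lemma says that a polynomial which is large at one eigenvalue of a sequence
is, with few exceptions, also large at a later one.

\begin{lemma}\label{lem:online}
Let $S$ be a set of at most $p$ indices, where $p\ge2$. Let $U\subset S$ be totally
ordered, and let $d\ge0$ and $H\ge1$. There is a set $E\subset U$ with
$|E|\le(d+1)\log_2(1+pH^2)$ that has the following property. Let $j\in U\setminus E$,
and let $P$ be a real polynomial of degree at most $d$ with $|P(\lambda_i)|\le H$ for
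$i\in S$ and $P(\lambda_j)\ge2$. Then $|P(\lambda_{j'})|\ge P(\lambda_j)/p$ for some
$j'\in E$ later than $j$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $d$, regarded as functions on $S$, form a space of
dimension at most $d+1$. On it, the form $Q_0(P)=(pH^2)^{-1}\sum_{i\in S}P(\lambda_i)^2$
is positive definite. Start with $E$ empty, and let
$Q(P)=Q_0(P)+\sum_{i\in E}P(\lambda_i)^2$. Go through $U$ from last to first, and add
$j$ to $E$ if $P(\lambda_j)^2>Q(P)$ for some $P$. Each addition at least doubles the
determinant of $Q$, while $Q\le(1+pH^2)Q_0$ throughout. This bounds $|E|$.

If $j$ was not added and $P$ is as stated, then
$P(\lambda_j)^2\le1+\sum P(\lambda_{j'})^2$, where the sum is over the later elements of
$E$. Some term of the sum is therefore at least $3P(\lambda_j)^2/(4p)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $A$ be any Hermitian matrix, let $p\ge2$ and $0<\delta\le\eps\le p^{-7}$, and set
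\[
J=\left\lfloor\frac{m\log(p/\delta)}{\log(1/(p^6\eps))}\right\rfloor .
\]
If an $m$-vector recurrence \eqref{eqn:model} of $N$ steps succeeds with probability at
least $1/2$, then
\[
N\ge\frac{p^{1+1/(2J)}}{Cm^4\log^2(1/\delta)},
\]
where $C$ is an absolute constant. If the recurrence is prescribed, the same bound holds
with the exponent $1+1/J$.
\end{theorem}

\begin{proof}
Let $p_*=p$ in the prescribed case and $p_*=\sqrt p$ otherwise, and set
$D=\lfloor p_*/(200m\log p)\rfloor$. Note that $1\le J\le2m\log(1/\delta)/\log p$. A
subspace of dimension $m$ is within $\eps$ of at most $2m$ orthonormal vectors, so
$N\ge p/(2m)$. For $C$ large the claim is therefore immediate unless $p\ge100$,
$N\le p^2$, $m+J+2\le p$ and $D\ge1$, which we now assume. With $z$ as in lemma
\ref{lem:cancel}, the choice of $D$ gives $(z+1)(2D+1)\le p/2$ and $D\le N$.

By Markov's inequality, $\sum_{r\le N}\sum_{j\le p}\nr{\xi_r(j)}^2\le10p^4$ with
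probability at least $9/10$. Fix a successful run for which this bound and the conclusion
of lemma \ref{lem:cancel} both hold.

\emph{Step 1: the noise is not strongly amplified.}
Any set of indices contains a subset $Z$ with $|Z|\le2D+1$ such that, for polynomials of
degree at most $2D$, the maximum modulus over the set is at most $2D+1$ times that over
$Z$. Indeed, choose interpolation nodes of maximal determinant, so that the Lagrange
basis is bounded by one on the set. Remove such a subset from $\{1,\ldots,p\}$, then one
from the remainder, and so on, $z+1$ times. The remaining set $S$ has at least $p/2$
elements.

Let $l\le p$ and $0\le t_l-t_0\le D$, and take $t=t_l$ and $w=w_l$ in
\eqref{eqn:unroll}. One of the removed subsets contains neither $l$ nor a cancelled
index. On it $|X_t(j)w|\le\eps$, so $V\le4p^2\eps^2$ there. Hence
$V(\lambda_j)\le p^3\eps^2$ for $j\in S$. By the Cauchy--Schwarz inequality, the noise
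term in \eqref{eqn:unroll} is then at most $\sqrt{10}\,p^{7/2}\eps$. Write $v^{l}$ for
the polynomial $v_{t_0}$, and let $\eta=p^4\eps$. We have shown that
\begin{align}\label{eqn:clean}
|\bar X_{t_0}(j)v^l(\lambda_j)-\mathbf 1_{j=l}|\le\eta,\qquad
\nr{v^l(\lambda_j)}\le\eta/\delta,\qquad j\in S.
\end{align}

\emph{Step 2: removal of exceptional indices.}
Order $S$ by the times $t_j$, breaking ties arbitrarily. Let
$G=\lfloor D^{1/J}\rfloor$ and $H=(p/\delta)^{2m}$. An \emph{$i$-block} is a set of
times $\{bG^i+1,\ldots,(b+1)G^i\}$ with $b$ an integer. Set $S_J=S$. For
$i=J,\ldots,1$, apply lemma \ref{lem:online} with degree $d_i=2m(G^{i-1}-1)$ to each of
the sets $U=\{j\in S_i:t_j\text{ lies in a given $i$-block}\}$. Let $E_i$ be the union
of the resulting sets, and let $S_{i-1}=S_i\setminus E_i$. Since $G^i\le D\le N$, at
most $2N/G^i$ blocks occur, and so
\begin{align}\label{eqn:removed}
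|S\setminus S_0|\le\frac{4mJN}{G}\log_2(1+pH^2).
\end{align}

\emph{Step 3: the set $S_0$ is empty.}
Suppose $j_0\in S_0$, and let $t_0=t_{j_0}$. We construct indices $j_0,\ldots,j_J$,
strictly increasing in the order of $S$, such that $j_i\in S_i$ and $t_{j_i}$ is in the
$i$-block of $t_0$. Then $0\le t_{j_i}-t_0<G^i\le D$, so \eqref{eqn:clean} applies with
$l=j_i$. For real $\lambda$ define
\[
Q_i(\lambda)=I+\eta^{-2}\sum_{r=0}^iv^{j_r}(\lambda)v^{j_r}(\lambda)^*,\qquad
P_i=\det Q_i,
\]
with $Q_{-1}=I$. Each $P_i$ is a real polynomial of degree at most $2m(G^i-1)$. By
\eqref{eqn:clean}, $1\le P_i\le(1+(J+1)\delta^{-2})^m\le H$ at the eigenvalues indexed
by $S$.

Let $x=\bar X_{t_0}(j_i)$, and evaluate all polynomials at $\lambda_{j_i}$. We have
$\nr{x}^2\le m$, and $j_i$ differs from the earlier indices. So \eqref{eqn:clean} gives
$xQ_{i-1}x^*\le m+i\le p$ and $|xv^{j_i}|\ge1/2$. By the Cauchy--Schwarz inequality,
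$(v^{j_i})^*Q_{i-1}^{-1}v^{j_i}\ge1/(4p)$. The formula for the determinant of a rank-one
update then yields
\begin{align}\label{eqn:gain}
P_i(\lambda_{j_i})\ge\frac{P_{i-1}(\lambda_{j_i})}{4p\eta^2}
\ge p\,(p^6\eps)^{-2}P_{i-1}(\lambda_{j_i}).
\end{align}

We claim the indices can be chosen so that $P_i(\lambda_{j_i})\ge(p^6\eps)^{-2(i+1)}$.
For $i=0$ this follows from \eqref{eqn:gain}. Suppose it holds for $i-1$. Then
$P_{i-1}(\lambda_{j_{i-1}})\ge2$, the degree of $P_{i-1}$ is at most $d_i$, and
$j_{i-1}\in S_i\setminus E_i$. Lemma \ref{lem:online} provides a later index
$j_i\in E_i$ in the same $i$-block, with
$P_{i-1}(\lambda_{j_i})\ge P_{i-1}(\lambda_{j_{i-1}})/p$. Now \eqref{eqn:gain} proves
the claim for $i$. For $i=J$ we obtain $(p^6\eps)^{-2(J+1)}\le(p/\delta)^{2m}$, which
contradicts the definition of $J$.

Thus the left side of \eqref{eqn:removed} is at least $p/2$. The theorem follows, since
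$G\ge p_*^{1/J}/(800m\log p)$, $J\log p\le2m\log(1/\delta)$, and
$\log_2(1+pH^2)=\bigo(m\log(1/\delta))$.
\end{proof}

\section{Examples}\label{sec:examples}
In both examples $x_0$ is uniformly distributed on the unit sphere and $n\ge3$. Then
$\min_j|(x_0,\phi_j)|\ge c$ with probability at least $1-cn^{3/2}$.

\subsection{Example 1: Evenly separated spectra}
Let $\nr{A}\le1$, and suppose the $n$ angles are at least $1/n$ apart. The shifted and
scaled second difference matrix is an example, with $\theta_j=j\pi/(n+1)$. All $n$
eigenvectors are wanted. We take the accuracy $\eps=\exp(-\log^3n)$, so that the guard
digits are of lower order.

\begin{corollary}\label{cor:sharp}
For these matrices and this accuracy, consider complex recurrences \eqref{eqn:model}
with $\delta\le\eps$ that succeed with probability at least $1/2$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Fix integers $m,L\ge1$ and $0<\vartheta<1/m$, and let
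$\delta=\eps^{L+\vartheta}$. The least number of steps of a prescribed $m$-vector
recurrence is $n^{1+1/(mL)+o(1)}$.
\item[(b)] For a recurrence, prescribed or not, to need only $n\log^{\bigo(1)}n$ steps,
storage $m\log(1/\delta)$ per coordinate of order $\log(1/\eps)\log n/\log\log n$ is
necessary, and it is also sufficient.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $J=mL$ for large $n$, and theorem \ref{thm:lower} gives the lower bound.
For the upper bound apply theorem \ref{thm:sweep} with $K=mL$,
$G=\lceil(8n)^{1/K}\rceil$, $c=n^{-2}$, and $c\eps/3$ in place of $\eps$. Then
$R=\bigo(n)$ and $\Gamma=\bigo(\log^2n)$. Apply each quadratic as two complex shifted
steps, and divide all vectors by $8e^\Gamma$. This is a prescribed $m$-vector
recurrence. With probability $1-o(1)$, all columns of the $\Xi_t$ have norm at most
$2\sqrt n$. Then \eqref{eqn:round} holds with $\bigo(e^\Gamma\sqrt n\,\delta)$ in place
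of $\delta$, and \eqref{eqn:precision} holds because $\vartheta\log^3n$ exceeds
$\bigo(\log^2n)$. The bound $\nr{x_t}\le2e^\Gamma$ in the proof of theorem
\ref{thm:sweep} keeps the scaled columns below norm one.

For necessity in (b) we may assume $m\log(1/\delta)\le\log^4n$. Theorem \ref{thm:lower}
then forces $n^{1/(2J)}\le\log^{\bigo(1)}n$, while
$J=\bigo(m\log(1/\delta)/\log(1/\eps))$. For sufficiency, argue as in (a) with $m=1$,
$G=\lceil\log n\rceil$, the least $K$ with $G^K\ge8n$, and $\delta=\eps^{2K}$.
\end{proof}

\subsection{Example 2: Arbitrary symmetric matrices}
No assumption on the gaps is needed if a backward error $\tau$ is accepted. As in
\cite{BGKS}, a random perturbation is used to separate the eigenvalues.

\begin{corollary}\label{cor:all}
Let $A$ be real symmetric with $\nr{A}\le1$, and let $0<\tau<1$. With probability at
least $1-1/n$, the augmented sweep, applied to a random diagonal perturbation of $A$,
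outputs numbers $\mu_j$ and the columns of a matrix $Y$ such that
\[
\nr{Y-Q}\le\tau,\qquad\nr{A-Q\diag(\mu_j)Q^T}\le2\tau
\]
for some orthogonal $Q$. It uses $\softo(n/\tau)$ matrix-vector products and vector
operations, $\bigo(\log(n/\tau))$ stored vectors, and precision polylogarithmic in $n/\tau$.
\end{corollary}

\begin{proof}
Let $A'=(A+Z)/2$, where $Z$ is diagonal with independent entries uniform on
$[-\tau,\tau]$. By \cite[Corollary 2.4]{CGK}, a fixed interval $I$ contains $k$ or more
eigenvalues of $A'$ with probability at most $(n|I|/\tau)^k/k!$. For $w\le1$, each
subinterval of $[-1,1]$ of length $w$ lies in one of at most $3/w$ fixed intervals of
length $2w$. So some interval of length $w$ contains $k$ or more eigenvalues with
probability at most $(3/w)(2nw/\tau)^k/k!$.

Let $R$ be the least power of $3$ with $R\ge32n/\tau$. For $w=5\pi/R$ the probability is
at most $R/k!$, which is below $1/(3n)$ for some $k=\bigo(\log(n/\tau))$. For two
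eigenvalues and $w=g=\tau^2/(18n^3)$, it is at most $1/(3n)$. With $c=n^{-5/2}/3$, the
hypotheses of theorem \ref{thm:cluster} thus hold for every eigenvector of $A'$, with
probability at least $1-1/n$. Apply that theorem with $m=1$, $G=3$ and $\tol=\tau/n$.

Every returned pair has residual at most $2b\le g/8$. Its Ritz value is therefore within
$2b$ of a unique eigenvalue, and the sine of its angle to that eigenvector is at most
$\tol$. Repetitions are discarded by comparing Ritz values. Let $\mu_j$ be twice the
Ritz values, and let $Q$ hold the eigenvectors of $A'$ with suitable signs. Then
$\nr{Y-Q}\le\sqrt{2n}\,\tol\le\tau$, and the backward error is at most $\tau+4b\le2\tau$.
\end{proof}

For fixed $\tau$ and a matrix with $\bigo(n)$ nonzero entries, remark \ref{rem:lists}
shows that this takes $\softo(n^2)$ bit operations and $\softo(n)$ bits of working
storage. The dense method of \cite{BGKS} needs quadratic storage and about the time of a
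matrix multiplication. The linear-space methods of \cite{LNY} spend $\softo(n^3)$ bit
operations on each linear solve with such a matrix. Both have the advantage of depending
only polylogarithmically on $1/\tau$.

\section{Conclusion}\label{sec:conc}
We showed that a one-step extrapolation of the power method is not confined to the
dominant eigenpair. With a fixed parameter sequence and polylogarithmic precision, it
passes through all well-separated eigenvectors present in the initial vector, in nearly
the number of steps that a polynomial filter needs for one of them. Clusters of bounded
size add only polylogarithmic factors. In the model \eqref{eqn:model} and at high
accuracy, the cost is governed by the number of stored digits per coordinate, whether
these are held in one vector or in several. For prescribed complex recurrences the
exponent is determined exactly in the setting of corollary \ref{cor:sharp}. For adaptive
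recurrences, the gap between the exponents $1+1/(2J)$ and $1+1/J$ remains open.

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon, \emph{Tools from higher algebra}, in Handbook of Combinatorics,
Elsevier, 1995, 1749--1783.
\bibitem{APZ} C. Austin, S. Pollock and Y. Zhu, \emph{Dynamically accelerating the power
iteration with momentum}, arXiv:2403.09618.
\bibitem{BN} A. Bakshi and S. Narayanan, \emph{Krylov methods are (nearly) optimal for
low-rank approximation}, arXiv:2304.03191.
\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava,
\emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix
multiplication time}, arXiv:1912.08805.
\bibitem{Bruun} G. Bruun, \emph{$z$-transform DFT filters and FFT's}, IEEE Trans. Acoust.
Speech Signal Process. 26 (1978), 56--63.
\bibitem{CKS} A. A. Casulli, D. Kressner and N. Shao, \emph{Lanczos with compression for
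symmetric eigenvalue problems}, arXiv:2602.20948.
\bibitem{CMP} M. B. Cohen, C. Musco and J. Pachocki, \emph{Online row sampling},
Proc. APPROX/RANDOM, 2016.
\bibitem{CGK} J.-M. Combes, F. Germinet and A. Klein, \emph{Generalized
eigenvalue-counting estimates for the Anderson model}, arXiv:0804.3202.
\bibitem{CW} J. K. Cullum and R. A. Willoughby, \emph{Lanczos Algorithms for Large
Symmetric Eigenvalue Computations}, Birkh\"auser, 1985.
\bibitem{DS} C. De Sa, B. He, I. Mitliagkas, C. R\'e and P. Xu, \emph{Accelerated
stochastic power iteration}, Proc. AISTATS, 2018.
\bibitem{FR} B. Fischer and L. Reichel, \emph{A stable Richardson iteration method for
complex linear systems}, Numer. Math. 54 (1988), 225--242.
\bibitem{Griewank} A. Griewank, \emph{Achieving logarithmic growth of temporal and spatial
complexity in reverse automatic differentiation}, Optim. Methods Softw. 1 (1992), 35--54.
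\bibitem{GN} R. B. Griffiths and C.-S. Niu, \emph{Semiclassical Fourier transform for
quantum computation}, Phys. Rev. Lett. 76 (1996), 3228--3231.
\bibitem{HW} D. Haussler and E. Welzl, \emph{$\eps$-nets and simplex range queries},
Discrete Comput. Geom. 2 (1987), 127--151.
\bibitem{Kitaev} A. Yu. Kitaev, \emph{Quantum measurements and the Abelian stabilizer
problem}, arXiv:quant-ph/9511026.
\bibitem{LF} V. I. Lebedev and S. A. Finogenov, \emph{Ordering of the iterative parameters
in the cyclical Chebyshev iterative method}, USSR Comput. Math. Math. Phys. 11 (1971),
155--170.
\bibitem{EVSL} R. Li, Y. Xi, L. Erlandson and Y. Saad, \emph{The Eigenvalues Slicing
Library (EVSL): algorithms, implementation, and software}, arXiv:1802.05215.
\bibitem{LNY} Y. Liu, H.-A. Nguyen and J. Yang, \emph{Numerical linear algebra in linear
space}, arXiv:2507.02433.
\bibitem{MT} V. A. Mandelshtam and H. S. Taylor, \emph{A low-storage filter
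diagonalization method for quantum eigenenergy calculation or for spectral analysis of
time signals}, J. Chem. Phys. 106 (1997), 5085--5090.
\bibitem{NP} N. Nigam and S. Pollock, \emph{A simple extrapolation method for clustered
eigenvalues}, arXiv:2006.10164.
\bibitem{Parlett} B. N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM, 1998.
\bibitem{SM} A. Stathopoulos and J. R. McCombs, \emph{Nearly optimal preconditioned methods
for Hermitian eigenproblems under limited memory. Part II: Seeking many eigenvalues},
SIAM J. Sci. Comput. 29 (2007), 2162--2188.
\bibitem{Warren} H. E. Warren, \emph{Lower bounds for approximation by nonlinear
manifolds}, Trans. Amer. Math. Soc. 133 (1968), 167--178.
\end{thebibliography}
\end{document}
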